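Claude

*Autonomous unpublished manuscript*

*Research Article*

# A Short Proof of Global Error Bounds for Set-Valued Mixed Variational Inequalities

We give a short proof of the residual error bound of Zhang, Liu, and Wei for set-valued mixed variational inequalities whose operator is strongly monotone and Lipschitz continuous with respect to a solution. One projection onto a line segment yields their constant, without using convexity of the regularizing kernel. For strongly convex kernels, their gap and D-gap bounds follow, with a necessary correction to the printed constants. We also prove the cluster point theorem for their descent method, without differentiating the gap function, when the inner map is the identity, the kernel is translation invariant, and the Jacobian is positive definite. An example shows that this last theorem fails for general inner maps.

## 1. Introduction

Many equilibrium models in traffic, mechanics, and economics take the form of a variational inequality problem (VIP) [1]. Given a nonempty closed convex set $K\subset\mathbb R^n$ and a map $F:\mathbb R^n\to\mathbb R^n$, one seeks $\bar x\in K$ with

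$$\langle F(\bar x),y-\bar x\rangle\ge0,\qquad\forall y\in K.\tag{1}$$

Gap functions turn (1) into a minimization problem, and error bounds convert their values into estimates of the distance to a solution. Fukushima [2] introduced a gap function with a quadratic regularizing term. In [3, 4] this term is replaced by a kernel $\phi$. Writing $\nabla_2$ for the gradient in the second variable, the usual requirements are that, for some $\lambda,L'>0$ and all $x,y,z$:

- (C1) $\phi$ is continuously differentiable;
- (C2) $\phi(x,y)\ge0$;
- (C3) $\phi(x,z)\ge\phi(x,y)+\langle\nabla_2\phi(x,y),z-y\rangle+\lambda\|z-y\|^2$;
- (C4) $\phi(x,y)=0$ exactly when $x=y$;
- (C5) $\|\nabla_2\phi(x,y)-\nabla_2\phi(x,z)\|\le L'\|y-z\|$.

The basic residual bound for strongly monotone Lipschitz problems is due to Pang [5]; see also [1, Theorem 2.3.3]. General kernels are treated in [4], and set-valued mixed problems in [6]. For the ordinary projection residual, a sharper bound appears in [7]. A contraction argument, used recently in [8], also gives bounds, but it restricts the regularization parameter.

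Zhang, Liu, and Wei [9, Theorem 10] proved the residual bound for set-valued mixed problems with a general kernel. We regard this as their main theorem, since their other error bounds are deduced from it. Their proof follows Pang's, which is the simplest earlier argument known to us for the full range of parameters. It splits one inner product at the regularized point, splits a second at the trial point, and discards a cross term by monotonicity of $\nabla_2\phi(x,\cdot)$.

We split only once, at the projection of the trial point onto the segment joining the solution to the regularized point. No cross term arises, so neither (C3) nor any lemma on kernels is needed for the estimate. We have not seen this device used for the problem before. Section 3 contains the proof and the resulting gap function bounds. Section 4 treats the remaining theorem of [9], on a descent method.

## 2. Preliminaries

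Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. The function $f:H\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous, and the operator $T$ has nonempty compact values in $H$. A point $\bar x\in K\cap\operatorname{dom}f$ solves the set-valued mixed problem (SMVIP) if some $\bar w\in T(\bar x)$ satisfies

$$\langle\bar w,y-\bar x\rangle+f(y)-f(\bar x)\ge0,\qquad\forall y\in K.\tag{2}$$

In this section and the next, we fix a solution $\bar x$ and a set $D$ with $K\subset D\subset H$. Strong monotonicity and Lipschitz continuity with respect to $\bar x$, with constants $\beta,L>0$, mean that for every $z\in D$,

$$\begin{aligned}
\langle a-b,z-\bar x\rangle&\ge\beta\|z-\bar x\|^2,\qquad\forall a\in T(z),\ b\in T(\bar x),\\
\mathcal H(T(z),T(\bar x))&\le L\|z-\bar x\|,
\end{aligned}\tag{3}$$

where $\mathcal H$ is the Hausdorff distance.

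For a trial point $x$, an element $w\in T(x)$, and $\alpha>0$, put

$$\theta_\alpha(y)=\langle w,y-x\rangle+f(y)+\alpha\phi(x,y).$$

A proper, lower semicontinuous, strongly convex function on $H$ has exactly one minimizer [10, Chapter 11]. Under (C1) and (C3), $\theta_\alpha$ therefore has a unique minimizer $\pi_\alpha(x)$ on $K$. The gap function and, for $\gamma>\alpha$, the D-gap function are

$$G_\alpha(x)=f(x)-\min_K\theta_\alpha,\qquad H_{\alpha\gamma}(x)=\min_K\theta_\gamma-\min_K\theta_\alpha.$$

Thus $H_{\alpha\gamma}=G_\alpha-G_\gamma$ on $\operatorname{dom}f$. As in [9], the dependence on $w$ is suppressed. Formula (17) of [9] optimizes over the whole space, which is the case $K=H$ with any constraint included in $f$.

By (C2) and (C4), the function $\phi(x,\cdot)$ is smallest at $x$, so $\nabla_2\phi(x,x)=0$. Hence (C5) gives

$$\|\nabla_2\phi(x,y)\|\le L'\|x-y\|,\qquad\forall y\in H.\tag{4}$$

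Call $w\in T(x)$ *admissible* if, for some $\bar w$ satisfying (2),

$$\langle w-\bar w,x-\bar x\rangle\ge\beta\|x-\bar x\|^2,\qquad\|w-\bar w\|\le L\|x-\bar x\|.\tag{5}$$

The proof in [9] selects $w$ with $\|w-\bar w\|\le\mathcal H(T(x),T(\bar x))$. This $w$ is admissible as soon as (3) holds at $z=x$. The following lemma, an instance of Minty's device [11], is needed only to cover the other selections as well.

**Lemma 1.** *If (3) holds on $D$, then every $w\in T(x)$ with $x\in D$ is admissible.*

*Proof.* Let $w_0\in T(\bar x)$ satisfy (2), and take $b\in T(\bar x)$ and $y\in K$. By the second line of (3), there are $a_t\in T(\bar x+t(y-\bar x))$ with $a_t\to b$ as $t\downarrow0$. The first line gives $\langle a_t-w_0,y-\bar x\rangle\ge0$, so $\langle b-w_0,y-\bar x\rangle\ge0$. Thus every $b\in T(\bar x)$ satisfies (2). Choosing for $\bar w$ a point of $T(\bar x)$ nearest to $w$, we get (5) from (3). $\square$

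## 3. Residual and Gap Function Bounds for SMVIP

The following statement contains [9, Theorem 10], with the same constant.

**Theorem 2.** *Let $\alpha>0$ and let $w\in T(x)$ be admissible. Suppose that $\phi$ satisfies (C1)–(C5), or merely that $\phi(x,\cdot)$ is differentiable and satisfies (4). Then every minimizer $p$ of $\theta_\alpha$ on $K$ satisfies*

$$\|x-\bar x\|\le\frac{L+\alpha L'}{\beta}\,\|x-p\|.\tag{6}$$

*Proof.* Write $r=\|x-p\|$ and $u=w-\bar w$, with $\bar w$ as in (5). For $y\in K$ and $0<t<1$, we have $\theta_\alpha(p)\le\theta_\alpha(p+t(y-p))$. Using convexity of $f$, dividing by $t$, and letting $t\downarrow0$ gives the usual first-order condition

$$\langle w+\alpha\nabla_2\phi(x,p),y-p\rangle+f(y)-f(p)\ge0.\tag{7}$$

Add (7) at $y=\bar x$ to (2) at $y=p$. By (4), the inequality

$$\langle u,q-\bar x\rangle\le\alpha L'r\,\|q-\bar x\|\tag{8}$$

holds for $q=p$. Both sides are positively homogeneous in $q-\bar x$, so it holds for every $q$ in the segment $[\bar x,p]$.

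Let $q$ be the projection of $x$ onto this segment. Then $\|x-q\|\le r$, because $p$ lies in the segment. Also $\|q-\bar x\|\le\|x-\bar x\|$, because the projection is nonexpansive and fixes $\bar x$. By (5) and (8),

$$\beta\|x-\bar x\|^2\le\langle u,x-q\rangle+\langle u,q-\bar x\rangle\le(L+\alpha L')\,r\,\|x-\bar x\|,$$

which gives (6). $\square$

*Remark 3.* Adding the two variational inequalities is Pang's step. His argument, in the form used in [9], then needs the additional fact

$$\langle\nabla_2\phi(x,p),p-x\rangle\ge0.$$

For the quadratic kernel this is immediate, and the two proofs have similar length. For general kernels it is derived from convexity, and it does not follow from our hypotheses. Indeed, $\phi(x,y)=1-\cos\|x-y\|$ satisfies (4) with $L'=1$ but gives the opposite sign when $\|x-p\|=3\pi/2$.

The gap function bounds now follow by standard comparisons; compare [4, 9].

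**Theorem 4.** *Let $\phi$ satisfy (C1)–(C5), let $w\in T(x)$ be admissible, and let $0<\alpha<\gamma$. Then*

$$\|x-\bar x\|\le\frac{L+\alpha L'}{\beta\sqrt{\alpha\lambda}}\sqrt{G_\alpha(x)}\qquad\text{if }x\in K,\tag{9}$$

*and, whether or not $x\in K$,*

$$\|x-\bar x\|\le\frac{L+\gamma L'}{\beta\sqrt{(\gamma-\alpha)\lambda}}\sqrt{H_{\alpha\gamma}(x)}.\tag{10}$$

*Proof.* For $x\in K$ and $p=\pi_\alpha(x)$, apply (7) at $y=x$ and then (C3) and (C4):

$$G_\alpha(x)\ge-\alpha\bigl[\phi(x,p)+\langle\nabla_2\phi(x,p),x-p\rangle\bigr]\ge\alpha\lambda\|x-p\|^2.$$

For $p=\pi_\gamma(x)$, condition (C3) with $y=x$ and $z=p$ gives

$$H_{\alpha\gamma}(x)\ge\theta_\gamma(p)-\theta_\alpha(p)=(\gamma-\alpha)\phi(x,p)\ge(\gamma-\alpha)\lambda\|x-p\|^2.$$

Now apply Theorem 2 with the parameters $\alpha$ and $\gamma$, respectively. $\square$

*Remark 5.* Theorems 11 and 14 of [9] are printed with $L+L'$ in both numerators, although the proof of the former ends with (9). The printed forms follow from (9) when $\alpha\le1$ and from (10) when $\gamma\le1$, but they are false in general.

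To see this, take $K=H=\mathbb R$, $f=0$, $T(x)=\{x\}$, and $\phi(x,y)=(x-y)^2/2$. Then $\bar x=0$, $\beta=L=L'=2\lambda=1$, and $G_\alpha(x)=x^2/(2\alpha)$. The printed bounds read $|x|\le2|x|/\alpha$ and $|x|\le2|x|/\sqrt{\alpha\gamma}$. Both fail for $x\ne0$ and $\gamma>\alpha>2$.

## 4. Descent Method for VIP

Let $H=\mathbb R^n$. Theorem 17 of [9] concerns the general problem with an inner map $h$: find $x$ such that $h(x)\in K$ and $\langle F(x),h(y)-h(x)\rangle\ge0$ whenever $h(y)\in K$. It asserts that cluster points of a descent method are solutions. Besides (C1)–(C5), the assumptions are:

- (a) $F$ is differentiable, and $\nabla F(x)$ is positive definite for $x\in K$;
- (b) $\nabla_1\phi=-\nabla_2\phi$.

We prove the assertion when $h$ is the identity, that is, for (1), where methods of this kind go back to [2, 3]. Remark 9 shows that some restriction on $h$ is necessary.

By (b), $\phi(x,y)=\psi(y-x)$ with $\psi=\phi(0,\cdot)$. Take $f=0$ and $w=F(x)$ in the definitions of Section 2, and write

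$$d(x)=\pi_\alpha(x)-x,\qquad g(x)=G_\alpha(x)=-\langle F(x),d(x)\rangle-\alpha\psi(d(x)).$$

Since $\theta_\alpha(x)=0$, we have $g\ge0$ on $K$. With $v(x)=F(x)+\alpha\nabla\psi(d(x))$, condition (7), whose derivation did not involve $\bar x$, becomes

$$\langle v(x),y-\pi_\alpha(x)\rangle\ge0,\qquad\forall y\in K.\tag{11}$$

In particular, $x$ solves (1) if $d(x)=0$.

*Algorithm 6 (the method of [9] with $h$ the identity and no stopping test).*

*Step 0.* Fix $x^0\in K$ and $t\in(0,1)$, and set $k=0$.

*Step 1.* With $x=x^k$, let $s_k$ be the largest $s\in\{1,t,t^2,\dots\}$ for which

$$g(x+sd(x))\le g(x)-s^2\|d(x)\|^2.\tag{12}$$

*Step 2.* Set $x^{k+1}=x^k+s_kd(x^k)$, increase $k$ by one, and return to Step 1.

**Proposition 7.** *Assume (C1)–(C5), (a), and (b). Then $d$ and $g$ are continuous on $K$. If $x\in K$ and $d(x)\ne0$, then (12) holds strictly for all small $s>0$.*

*Proof.* Let $x,x'\in K$, $p=\pi_\alpha(x)$, and $p'=\pi_\alpha(x')$. Two applications of (11) give $\langle v(x)-v(x'),p-p'\rangle\le0$. By (C3) and (C5), $\nabla\psi$ is strongly monotone with modulus $2\lambda$ and Lipschitz with constant $L'$. Adding and subtracting $\alpha\nabla\psi(p'-x)$ therefore yields

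$$2\alpha\lambda\|p-p'\|\le\|F(x)-F(x')\|+\alpha L'\|x-x'\|.$$

This proves continuity.

Now put $d=d(x)$, $x'=x+sd$ with $0<s\le1$, and $d'=d(x')$. Convexity of $\psi$ gives

$$g(x')-g(x)\le-\langle F(x')-F(x),d'\rangle-\langle v(x),d'-d\rangle.$$

Since $d'-d=(p'-p)+s(x-p)$, the last inner product is nonnegative by (11). As $d'\to d$ when $s\downarrow0$, we obtain

$$g(x+sd)-g(x)\le-s\langle\nabla F(x)d,d\rangle+o(s),$$

and the claim follows from (a). $\square$

**Theorem 8.** *Under (C1)–(C5), (a), and (b), Algorithm 6 is well defined, and each cluster point of $\{x^k\}$ solves (1).*

*Proof.* Step 1 terminates by Proposition 7, or with $s_k=1$ if $d(x^k)=0$. The iterates stay in $K$ by convexity.

Suppose that a cluster point $x^*$ has $d(x^*)\ne0$. Fix $s=t^m$ for which (12) is strict at $x^*$. By continuity, there is a neighborhood of $x^*$ in $K$ on which (12) holds for this $s$ and $\|d(x)\|\ge\|d(x^*)\|/2$. Each iterate in this neighborhood has $s_k\ge s$, so its step lowers $g$ by at least $s^2\|d(x^*)\|^2/4$. This happens infinitely often, which is impossible because $g(x^k)$ is nonincreasing and nonnegative. Hence $d(x^*)=0$, and $x^*$ solves (1). $\square$

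*Remark 9.* For general $h$, the algorithm in [9] tests the point $x^k+sd^k$ but defines the next iterate by $h(x^{k+1})=h(x^k)+s_kd^k$. Take

$$K=\mathbb R,\quad F(x)=x,\quad h(x)=x/4,\quad\phi(x,y)=(x-y)^2/2,\quad\alpha=1,\quad t=1/2.$$

All the assumptions hold, and formulas (45) and (47) of [9] give $g(x)=x^2/2$ and $d^k=-x^k$. For $x^k\ne0$, the line search rejects $s=1$ and accepts $s=1/2$, so $x^{k+1}=-x^k$. From $x^0=2$, the gap stays equal to $2$, and the stopping test of [9] is never met. The cluster points are $\pm2$, whereas the only solution is $0$. Thus [9, Theorem 17] does not hold for arbitrary $h$.
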